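# A Simpler Proof of the Four Types of Learning Curves

Claude

*Autonomous unpublished manuscript*

**Amari, Fujita, and Shinomoto found four asymptotic laws for the generalization error of a machine with m parameters trained on t examples: $m/t$, $B/t^2$, $D/\sqrt t$, and $\varepsilon_0+c_1/t$. We give a short proof of these laws, with the regularity conditions on the prior and the error function made explicit. As in the original, the first, second, and fourth laws concern the annealed approximation. All three follow from one exact identity, obtained by comparing the probability of one mistake with that of no mistake. The partition function is never estimated, and the coefficient m appears because a cone with an m-dimensional base fills $1/(m+1)$ of its cylinder. The third law, for a regular maximum likelihood estimator, follows by rescaling.**

## 1 Introduction

Levin *et al.* (1990) and Schwartz *et al.* (1990) expressed the generalization error, under the annealed approximation, through the ratio of two successive averaged partition functions $\langle Z_t\rangle$. Amari *et al.* (1992) used this framework to sort learning curves into four types. For three of the types they estimate $\langle Z_t\rangle$ by separate saddle point calculations, and then compare the estimates at $t$ and $t+1$. The last step needs a further argument, because the neglected terms can be as large as the difference being sought.

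Another approach starts from the prior distribution of the error. Schwartz *et al.* (1990) observed that this distribution determines the annealed curve. The simplest derivation of a $1/t$ law known to us is that of Marcu and Prügel-Bennett (2019, Appendix B). They assume that the error has a density equal to a power times a power series, and divide one series of beta functions by another. Belcher *et al.* (2022) relate the power to the geometry of the parameter space and use a saddle point argument. A directional derivative, which is what Amari *et al.* assume, does not guarantee such a series, or even a density.

The present paper also uses the distribution of the error, but replaces the asymptotic integrations by a counting argument. This shows that $(t+1)\varepsilon/(1-\varepsilon)$ is exactly a weighted mean of a ratio of two volumes, and that ratio does not depend on $t$. No saddle point, gamma or beta integral, or differencing of estimates is needed.

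The ingredients are old. Representing trials by uniform points on an interval is the device of Bayes (1763). Reading a posterior mean from the ratio of "once" to "never" goes back to Turing (see Good 1953) and Robbins (1956). Detecting a power law by comparing a function with its running mean is due to Karamata (see Feller 1971, VIII.9). Our contribution is to combine them into a proof of the learning curve laws. For the noisy teacher we keep the statistical route of Amari *et al.* and correct the constant.

## 2 Main Results

A machine has a parameter $\mathbf w\in R^m$ with prior density $q(\mathbf w)$, and a teacher supplies independent examples $(\mathbf x,y)$ with $y=\pm1$. Let $s(\mathbf w)$ be the probability that the machine reproduces the teacher's signal on one example, and let $\ell(\mathbf w)=1-s(\mathbf w)$. The annealed generalization error is

$$\varepsilon(t)=1-\frac{\langle Z_{t+1}\rangle}{\langle Z_t\rangle},\qquad \langle Z_t\rangle=\int q(\mathbf w)\,s(\mathbf w)^t\,d\mathbf w \tag{2.1}$$

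where $\langle\ \rangle$ denotes expectation. We write $\sim$ when the ratio of the two sides tends to 1.

Cases 1, 2, and 4 concern (2.1). In these cases the prior is continuous and positive at the optimal parameters, and the error obeys a lower bound away from them. Such a bound is tacit in the original expansions, and Section 8 shows that it cannot simply be omitted. Sections 4–7 give the precise conditions.

**Case 1.** The machine is deterministic, the teacher is noiseless, and the error grows linearly in every direction from a unique correct parameter. Then

$$\varepsilon(t)\sim m/t$$

**Case 2.** The correct parameters instead fill a compact region with piecewise smooth boundary, and the error grows linearly along its normals. Then

$$\varepsilon(t)\sim B/t^2$$

**Case 3.** The machine is deterministic, the teacher is noisy, and the error grows linearly from the true parameter, uniformly in the direction. Then the mean error of a regular maximum likelihood estimator is

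$$\varepsilon(t)\sim D/\sqrt t$$

**Case 4.** The machine is stochastic, and $s$ has a unique nondegenerate maximum of value $c$. Then

$$\varepsilon(t)=1-c+\frac{cm}{2t}+o(1/t)$$

## 3 An Exact Formula for the Annealed Error

In this section $s$ is any measurable function with values in $[0,1]$. Draw $\mathbf w$ from the prior and put

$$F(u)=\mathrm{Prob}\{\ell(\mathbf w)\le u\},\qquad \bar F(u)=\frac1u\int_0^uF(z)\,dz$$

We assume $F(u)>0$ for $u>0$. Both functions are then positive and nondecreasing on $(0,1]$.

For $t\geq1$, drop $t+1$ independent uniform points on $[0,1]$, and call a point a *mistake* if it falls below $\ell(\mathbf w)$. Conditioning on $\mathbf w$ gives

$$\mathrm{Prob}\{\text{no mistake}\}=\langle Z_{t+1}\rangle,\qquad \mathrm{Prob}\{\text{exactly one}\}=(t+1)\left(\langle Z_t\rangle-\langle Z_{t+1}\rangle\right)$$

Now condition instead on the second smallest point $U$. There is at most one mistake when $\ell(\mathbf w)\le U$, and this has conditional probability $F(U)$. The smallest point is uniform on $[0,U]$, so there is no mistake with conditional probability $\bar F(U)$. Computing the ratio of "exactly one" to "none" in both ways, we obtain

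$$(t+1)\,\frac{\varepsilon(t)}{1-\varepsilon(t)}=\frac{\langle F(U)-\bar F(U)\rangle}{\langle\bar F(U)\rangle} \tag{3.1}$$

Only small values of $U$ matter. Precisely, if $g$ is bounded and measurable, and $h$ is positive and nondecreasing on $(0,1]$, then for finite $L$,

$$\lim_{u\to0}\frac{g(u)}{h(u)}=L\qquad\text{implies}\qquad\lim_{t\to\infty}\frac{\langle g(U)\rangle}{\langle h(U)\rangle}=L \tag{3.2}$$

Indeed, fix $0<\eta<1$. The event $U>\eta$ requires $t$ of the points to exceed $\eta$, while $U>\eta/2$ holds if all the points exceed $\eta/2$. Hence

$$\left|\frac{\langle g(U)\rangle}{\langle h(U)\rangle}-L\right|\le\sup_{u\le\eta}\left|\frac{g(u)}{h(u)}-L\right|+\frac{\sup|g-Lh|}{h(\eta/2)}\cdot\frac{(t+1)(1-\eta)^t}{(1-\eta/2)^{t+1}}$$

Letting $t\to\infty$ and then $\eta\to0$ proves (3.2).

If $F(u)\sim Cu^d$ as $u\to0$, then $\bar F(u)\sim Cu^d/(d+1)$, so that $(F-\bar F)/\bar F\to d$. By (3.2), the right side of (3.1) tends to $d$. This gives the following lemma.

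**Lemma.** *If $F(u)\sim Cu^d$ as $u\to0$, with $C,d>0$, then $\varepsilon(t)\sim d/t$.*

**Remark.** Under the measure $q(\mathbf w)\,d\mathbf w\,dz$, the body $\{(\mathbf w,z):\ell(\mathbf w)\le z\le u\}$ has volume $u\bar F(u)$. The cylinder of height $u$ around it has volume $uF(u)$. Thus $(F-\bar F)/\bar F$ compares the empty part of the cylinder with the filled part. The ratio is $m$ for a cone and $m/2$ for a paraboloid, and it tends to 0 for a body with a flat bottom. These three shapes are Cases 1, 4, and 2.

## 4 Case 1: A Noiseless Teacher and One Correct Machine

Let $\mathbf w_0$ be the correct parameter, and let $q$ be continuous and positive there. It costs nothing to allow an exponent $\alpha>0$, the basic case being $\alpha=1$. Assume that for each unit vector $\mathbf e$, and for some $\kappa>0$,

$$\lim_{r\downarrow0}\frac{\ell(\mathbf w_0+r\mathbf e)}{r^\alpha}=a(\mathbf e)\in(0,\infty),\qquad \ell(\mathbf w)\ge\kappa\min\{|\mathbf w-\mathbf w_0|^\alpha,1\} \tag{4.1}$$

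Here and below, lower bounds are required only where $q(\mathbf w)>0$. The bound in (4.1) is automatic in the setting of a saddle point expansion, where the limit is uniform, $a$ is continuous, and $\ell$ stays away from 0 outside each neighborhood of $\mathbf w_0$. We need neither the uniformity nor the continuity.

Extend $a$ to $R^m$ by $a(r\mathbf e)=r^\alpha a(\mathbf e)$. The substitution $\mathbf w=\mathbf w_0+u^{1/\alpha}\mathbf v$ gives

$$\frac{F(u)}{u^{m/\alpha}}=\int q(\mathbf w)\,\mathbf 1\{\ell(\mathbf w)/u\le1\}\,d\mathbf v\ \longrightarrow\ q(\mathbf w_0)\,\mathrm{vol}\{\mathbf v:a(\mathbf v)<1\}$$

by bounded convergence. Indeed, for $u<\kappa$ the integrand vanishes outside the ball $|\mathbf v|^\alpha\le1/\kappa$. Also $\ell(\mathbf w)/u\to a(\mathbf v)$, and the set $\{a=1\}$ is null because it meets each ray once. The limit is positive, since the dilates of $\{a<1\}$ cover $R^m$. The Lemma now yields the first law.

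**Theorem 1.** *If the prior is continuous and positive at $\mathbf w_0$ and (4.1) holds with $\alpha=1$, the annealed error satisfies*

$$\varepsilon(t)\sim\frac mt$$

*For general $\alpha$ it satisfies $\varepsilon(t)\sim m/(\alpha t)$.*

**Remark.** Suppose that the correct parameters form a compact smooth submanifold of dimension $k<m$ without boundary, at whose points $q$ is continuous and positive. Suppose also that (4.1) holds for normal directions and for the distance to the submanifold. Rescaling only the $m-k$ normal coordinates gives $F(u)\sim Cu^{(m-k)/\alpha}$, and hence $\varepsilon(t)\sim(m-k)/(\alpha t)$.

## 5 Case 2: A Noiseless Teacher and a Region of Correct Machines

Let $S_0=\{\ell=0\}$ be the closure of a bounded open set, with prior measure $P_0>0$. Its boundary is assumed piecewise smooth: it consists of finitely many compact $C^2$ faces, which meet only along their edges, and the edges are finitely many compact smooth pieces of codimension at least 2. Let $q$ be continuous and positive at the boundary points. For each $\omega\in\partial S_0$ off the edges, with outer unit normal $\mathbf e_\omega$, and for some $\kappa>0$, assume

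$$\lim_{r\downarrow0}\frac{\ell(\omega+r\mathbf e_\omega)}r=a(\omega)<\infty,\qquad \ell(\mathbf w)\ge\kappa\min\{\mathrm{dist}(\mathbf w,S_0),1\} \tag{5.1}$$

In particular $a(\omega)\ge\kappa$. The set $\{\ell\le u\}$ is $S_0$ together with a shell of thickness about $u/a(\omega)$, so that

$$F(u)=P_0+C'u+o(u),\qquad C'=\int_{\partial S_0}\frac{q(\omega)}{a(\omega)}\,d\omega \tag{5.2}$$

To check this, note that for $u<\kappa$ the shell lies within $u/\kappa$ of $S_0$. The points within that distance of an edge contribute $O(u^2)$. Almost every other point of the shell has a unique nearest point $\omega$ in $S_0$, because the distance function is differentiable almost everywhere. Such a point can be written $\mathbf w=\omega+uv\mathbf e_\omega$, and therefore

$$\frac{F(u)-P_0}{u}=\int_{\partial S_0}\int_0^{1/\kappa}q(\mathbf w)\,J\,\mathbf 1\{\ell(\mathbf w)\le u,\ \omega\text{ is the unique nearest point}\}\,dv\,d\omega+O(u)$$

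Here the Jacobian $J$ of the normal coordinates tends uniformly to 1. For fixed $(\omega,v)$, the nearest point condition holds once $u$ is small, and $\ell(\mathbf w)/u\to a(\omega)v$. Bounded convergence gives (5.2).

It follows that $\bar F(u)\to P_0$ and $F(u)-\bar F(u)\sim C'u/2$. By (3.2), with $h=1$ and $h=u$ respectively, the right side of (3.1) is asymptotic to $C'\langle U\rangle/(2P_0)$. The $t+1$ points cut $[0,1]$ into $t+2$ gaps of equal mean length, so $\langle U\rangle=2/(t+2)$. We arrive at the second law.

**Theorem 2.** *Under the conditions of this section, and more generally whenever $F(u)=P_0+C'u+o(u)$ with $P_0,C'>0$, the annealed error satisfies*

$$\varepsilon(t)\sim\frac B{t^2},\qquad B=\frac{C'}{P_0}$$

## 6 Case 3: A Noisy Teacher

The teacher now draws $y$ from a distribution $p(y\mid\mathbf x,\mathbf w_0)$, and the learner uses the deterministic machine at the maximum likelihood estimate $\hat{\mathbf w}_t$. As in Amari *et al.* (1992), $\ell(\mathbf w)$ is here the probability of disagreeing with the noiseless machine $\mathbf w_0$, and $\varepsilon(t)=\langle\ell(\hat{\mathbf w}_t)\rangle$. We assume

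$$\ell(\mathbf w_0+\mathbf v)=a(\mathbf v)+o(|\mathbf v|) \tag{6.1}$$

where $a(r\mathbf e)=ra(\mathbf e)$, and $a$ is continuous and positive on the unit sphere. Like those authors, we take the estimation problem to be regular. With $V_t=\sqrt t\,(\hat{\mathbf w}_t-\mathbf w_0)$ and Fisher information matrix $G$, what we use is

$$V_t\to V\ \text{in distribution},\qquad \sup_t\langle|V_t|^2\rangle<\infty \tag{6.2}$$

where $V$ is normal with mean 0 and covariance $G^{-1}$. The Remark below derives this from standard conditions.

Since $\ell$ is bounded, (6.1) gives for each $\delta>0$ a constant $M$ such that $|\ell(\mathbf w_0+\mathbf v)-a(\mathbf v)|\le\delta|\mathbf v|+M|\mathbf v|^2$ for all $\mathbf v$. Hence

$$\left|\sqrt t\,\varepsilon(t)-\langle a(V_t)\rangle\right|\le\delta\langle|V_t|\rangle+\frac M{\sqrt t}\langle|V_t|^2\rangle$$

As $\delta$ is arbitrary, the left side tends to 0. The moment bound makes $a(V_t)$ uniformly integrable, so $\langle a(V_t)\rangle\to\langle a(V)\rangle$. This proves the third law.

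**Theorem 3.** *Under (6.1) and (6.2), the mean error of the estimated machine satisfies*

$$\varepsilon(t)\sim\frac D{\sqrt t},\qquad D=\langle a(V)\rangle>0$$

This constant is homogeneous of degree $-1/2$ in $G$. It corrects the expression printed in the original, which has degree $-1$.

**Remark.** For completeness we give the classical argument for (6.2), in the manner of Cramér (1946). Let $\mathbf w$ range over a compact set $W$ with $\mathbf w_0$ in its interior. Assume that no other parameter gives the same distribution and that $G$ is nonsingular. Assume also that $\log p(y\mid\mathbf x,\mathbf w)$ is $C^2$ in $\mathbf w$, and that it and its first two derivatives are bounded on $W$ by a square integrable function of $(\mathbf x,y)$.

Let $L_t$ be the mean log likelihood of the sample. Its expectation has its only maximum at $\mathbf w_0$, with Hessian $-G$. For fixed $\delta>0$, both $L_t$ and $\nabla^2L_t$ are uniformly within $\delta$ of their expectations, outside an event of probability $O(1/t)$. To see this, cover $W$ by finitely many cells on which a single summand has mean oscillation below $\delta/4$. Then apply Chebyshev's inequality to the oscillation and to the value at one point of each cell.

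Take a small ball about $\mathbf w_0$, and then a small $\delta$. Off the exceptional event, $\hat{\mathbf w}_t$ is inside the ball and $-\nabla^2L_t$ is close to $G$ throughout it. The equation $\nabla L_t(\hat{\mathbf w}_t)=0$ then gives

$$V_t=G_t^{-1}\sqrt t\,\nabla L_t(\mathbf w_0)$$

where $G_t$, the mean of $-\nabla^2L_t$ on the segment from $\mathbf w_0$ to $\hat{\mathbf w}_t$, is as close to $G$ as we wish. The vector $\sqrt t\,\nabla L_t(\mathbf w_0)$ has mean 0 and covariance $G$, and obeys the central limit theorem. The exceptional event adds at most $t(\mathrm{diam}\,W)^2O(1/t)$ to $\langle|V_t|^2\rangle$. Both parts of (6.2) follow.

## 7 Case 4: A Stochastic Machine

Here $s(\mathbf w)=\int\sum_yp(y\mid\mathbf x,\mathbf w)\,p(y\mid\mathbf x,\mathbf w_0)\,p(\mathbf x)\,d\mathbf x$. Let $s$ attain its maximum $c$ at a point $\mathbf w_0'$ where $q$ is continuous and positive, and let

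$$s(\mathbf w_0'+\mathbf v)=c-\mathbf v^TK\mathbf v+o(|\mathbf v|^2)$$

with $K$ positive definite. Assume that, where $q>0$, $s$ stays away from $c$ outside each neighborhood of $\mathbf w_0'$.

The function $1-s/c$ then satisfies (4.1) at $\mathbf w_0'$ with $\alpha=2$. By Theorem 1, the quantity (2.1) formed from $s/c$ is $\tilde\varepsilon(t)\sim m/(2t)$. Since $1-\varepsilon(t)=c\,[1-\tilde\varepsilon(t)]$, the fourth law follows.

**Theorem 4.** *Under the conditions of this section, the annealed error satisfies*

$$\varepsilon(t)=\varepsilon_0+\frac{cm}{2t}+o(1/t),\qquad\varepsilon_0=1-c$$

We have $c\le\int\max_yp(y\mid\mathbf x,\mathbf w_0)\,p(\mathbf x)\,d\mathbf x$. Hence $\varepsilon_0>0$ whenever the teacher is random on a set of inputs of positive probability.

## 8 Discussion

Directional derivatives alone do not give Theorem 1. Take $m=2$, $\mathbf w_0=0$, and a uniform prior on the unit disk. Let $\ell(\mathbf w)=|\mathbf w|^2$ on the set $0<w_2<w_1^2$, and $\ell(\mathbf w)=|\mathbf w|$ elsewhere. This is the error of the machine that outputs the sign of $x-\ell(\mathbf w)$, with $x$ uniform on $[0,1]$. Every ray begins outside the exceptional set, so every directional derivative equals 1. Yet $F(u)\sim2u^{3/2}/(3\pi)$, and the Lemma gives $3/(2t)$ instead of $2/t$. This is the reason for the lower bound in (4.1).

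The bounds and compactness assumptions in Cases 1, 2, and 4 serve only to find the behavior of $F$ at 0, and working with $F$ loses no generality. For a finite measure $\mu$ on $(0,\infty)$ and $C,d>0$, Karamata's Tauberian theorem states that $\int e^{-tz}d\mu(z)\sim Ct^{-d}$ as $t\to\infty$ if and only if $\mu(0,z]\sim Cz^d/\Gamma(d+1)$ as $z\to0$ (Feller 1971, XIII.5). Apply it to the distribution of $-\log s$ restricted to $(0,\infty)$, with $s/c$ in place of $s$ in Case 4. It shows that $F$ has the form we used whenever the original estimate of $\langle Z_t\rangle$ is valid. The argument of Section 3 therefore covers every such situation. None of our proofs uses the Tauberian theorem.

Formula (3.1) also applies at finite $t$. If $F(\lambda u)\ge\lambda^dF(u)$ for all $\lambda,u\in(0,1]$, then $F-\bar F\le d\bar F$, and so

$$\varepsilon(t)\le\frac d{t+d+1}\qquad(t\ge1)$$

Equality holds for $F(u)=u^d$, in agreement with the beta model of Marcu and Prügel-Bennett (2019).

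For the half-plane example of Amari *et al.* (1992) we have $F(u)=u$, so the annealed error is exactly $1/(t+2)$, as in Laplace's rule of succession. Those authors show that the true average error in this example is asymptotic to $2/(3t)$. Theorems 1, 2, and 4, like their originals, describe the annealed error and make no claim about the accuracy of that approximation.

## References

Amari, S., Fujita, N., and Shinomoto, S. 1992. Four types of learning curves. *Neural Comp.* **4**, 605–618.

Bayes, T. 1763. An essay towards solving a problem in the doctrine of chances. *Phil. Trans. R. Soc. London* **53**, 370–418.

Belcher, D., Marcu, A., and Prügel-Bennett, A. 2022. Generalisation and the risk–entropy curve. arXiv:2202.07350.

Cramér, H. 1946. *Mathematical Methods of Statistics.* Princeton University Press, Princeton, NJ.

Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

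Good, I. J. 1953. The population frequencies of species and the estimation of population parameters. *Biometrika* **40**, 237–264.

Levin, E., Tishby, N., and Solla, S. A. 1990. A statistical approach to learning and generalization in layered neural networks. *Proc. IEEE* **78**, 1568–1574.

Marcu, A., and Prügel-Bennett, A. 2019. Rethinking generalisation. arXiv:1911.04301.

Robbins, H. 1956. An empirical Bayes approach to statistics. In *Proc. Third Berkeley Symp. Math. Statist. Probab.*, Vol. 1, pp. 157–163. University of California Press, Berkeley.

Schwartz, D. B., Samalam, V. K., Solla, S. A., and Denker, J. S. 1990. Exhaustive learning. *Neural Comp.* **2**, 374–385.
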